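# A SHORT PROOF OF CONSISTENCY AND OF THE ERROR BOUND FOR THE SMOOTHED CONDITIONAL VALUE-AT-RISK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional value-at-risk is nonsmooth, and in PDE-constrained optimization it is often smoothed before it is minimized. For weakly continuous control-to-state maps, Kouri and Surowiec proved that minimizers of the smoothed problems have a subsequence converging weakly to an exact minimizer. Under a directional strong convexity condition, they bounded the error by a multiple of $\varepsilon^{1/2}$, where $\varepsilon$ is the smoothing parameter. We derive both statements from one chain of three inequalities. The chain holds because, up to a constant, the smoothed objective is an average of translates of the exact one. The proof assumes less about the smoothing density, and it gives norm convergence and a smaller constant. It also improves the error bound to order $\varepsilon$ when the optimal loss has a bounded density and the smoothing density has a second moment. Finally, we recover the sensitivity theorem for the regularized dual problem without weak* compactness.

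**Key words.** PDE optimization, conditional value-at-risk, smoothing, error bounds

**AMS subject classifications.** 49J45, 65K10, 90C15

## 1. Introduction.

In this work, we simplify the convergence theory for smoothing the conditional value-at-risk (CVaR) in optimal control problems with uncertain data. Following Rockafellar and Uryasev [13], one minimizes CVaR jointly over a control $z$ and a scalar threshold $t$. The objective $J(t,z)$ contains the nonsmooth function $(y)^+=\max\{y,0\}$. Kouri and Surowiec [8] replace this function by a smoothing of Chen–Mangasarian type [2] and obtain an objective $J_\varepsilon$. Their main result is the convergence of the minimizers of $J_\varepsilon$, with an error bound under a convexity condition [8, Ths. 4.12 and 4.13].

The proof in [8] compares $J_\varepsilon$ with $J$ through a uniform error estimate from [2]. It bounds the thresholds by a separate analysis of the first-order conditions. Later work treats broader questions by variational convergence: general risk measures [9], sampling combined with smoothing [11], and several simultaneous approximations [3].

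For the primal problem, we use the fact that $J_\varepsilon$ is, up to a constant, an average of $J$ in the variable $t$ alone. By Jensen's inequality, slightly shifted minimizers of $J_\varepsilon$ form a minimizing sequence for $J$, which gives consistency. Moreover, an average of values of $J$ is at least $\min J$. Under the convexity condition, the error is therefore controlled by the scalar function $J(\cdot,z^*)$ at the exact optimal control $z^*$.

The ingredients have a history. Averaged objectives are studied in [6], and bounding an average by Jensen's inequality from below and by a Lipschitz or second-order estimate from above is standard in randomized smoothing [5, 12]. Smoothing the whole objective is the method of [7] in quantile regression. For symmetric densities, an identity equivalent to our (4.3) appears in [14, App. C.3]. Norm convergence of minimizers is deduced from convergence of their norms in [11]. Our contribution is to use the averaging identity as the single source of both theorems of [8], and to draw the sharper estimates that follow.

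For the dual problem, the quadratic regularization of [8] is the same averaging with a uniform density. This duality is known: see [1] for general divergence penalties and [10, Sect. 4.4] for the link with convolution on finite sample spaces. We use it to give elementary proofs of the principal dual results of [8]. The proof of the main theorem does not depend on that part.

Sections 2 and 3 fix the setting. Section 4 contains the main theorem and its proof, and Section 5 treats the dual problem. We end with examples and conclusions.

## 2. Problem Formulation.

Let $\Xi$ be a probability space with expectation $\mathbb E$, and write $L^1=L^1(\Xi)$. The controls belong to a real Hilbert space $\mathcal Z$, and $T(z)$ is the random loss incurred by the control $z$.

ASSUMPTION 2.1. *The map $T:\mathcal Z\to L^1$ has nonnegative values. If $z_k\rightharpoonup z$, then $T(z)\le\liminf_k T(z_k)$ almost everywhere.*

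This covers the problem in [8]. There $\mathcal Z=L^2(\Omega_c)$, the PDE solution $u(z)$ belongs to $L^p(\Xi;H_0^1(\Omega))$ with $p\ge2$, and
$$T(z)(\xi)=\|u(\xi;z)-\bar u\|_{L^2(\Omega_o)}^2 .$$
Assumption 2.2 of [8] requires that $z_k\rightharpoonup z$ imply $u(\xi;z_k)\rightharpoonup u(\xi;z)$ for almost every $\xi$. The functional $v\mapsto\|v-\bar u\|^2_{L^2(\Omega_o)}$ is convex and continuous on $H_0^1(\Omega)$, hence weakly lower semicontinuous. Thus Assumption 2.1 holds.

Assumption 2.3 of [8] also requires $z\mapsto u(z)$ to be Fréchet differentiable. Since the loss is quadratic in $u$, the map $T:\mathcal Z\to L^1$ is then Fréchet differentiable.

## 3. The Conditional Value-At-Risk.

Fix $0<\beta<1$ and $\alpha>0$, and put $a=1/(1-\beta)$. For $X\in L^1$,
$$\mathrm{CVaR}_\beta[X]=\inf_{t\in\mathbb R}\big\{t+a\,\mathbb E[(X-t)^+]\big\}.$$
The control problem is to minimize
$$J(t,z)=\frac t2+\frac a2\,\mathbb E\big[(T(z)-t)^+\big]+\frac\alpha2\|z\|^2 \tag{3.1}$$
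over $x=(t,z)$ in the Hilbert space $\mathbb R\times\mathcal Z$.

ASSUMPTION 3.1. *The function $\delta$ is a probability density on $\mathbb R$ with $\int|s|\,\delta(s)\,ds<\infty$.*

In [8], $\delta$ must in addition be continuous and bounded, have connected support, and satisfy a sign condition. For $\varepsilon>0$, the smoothed plus function is
$$(y)^+_\varepsilon:=\int_{-\infty}^y\int_{-\infty}^{\tau/\varepsilon}\delta(s)\,ds\,d\tau=\int_{\mathbb R}(y-\varepsilon s)^+\,\delta(s)\,ds, \tag{3.2}$$
where the second equality is Tonelli's theorem. The objective $J_\varepsilon$ is (3.1) with $(\cdot)^+_\varepsilon$ in place of $(\cdot)^+$.

If $T$ is Fréchet differentiable, as in [8], then $J_\varepsilon$ is Gâteaux differentiable. Indeed, $(\cdot)^+_\varepsilon$ is continuously differentiable with derivative in $[0,1]$. The remainder in $T(z+\tau\eta)=T(z)+\tau T'(z)\eta+o(\tau)$ therefore changes $J_\varepsilon$ by $o(\tau)$, and dominated convergence permits differentiation under the expectation.

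Our estimates use the notation
$$\psi(s)=s+a(-s)^+,\qquad m=\int s\,\delta(s)\,ds,\qquad K=\int\psi(s)\,\delta(s)\,ds .$$
The function $\psi$ is positively homogeneous, and $\psi(s)\ge\beta|s|$.

## 4. Primal Approach.

### 4.1. Consistency and the Error Bound.

Part (a) below contains [8, Th. 4.12]. Part (b), with $\gamma=\alpha$, contains [8, Th. 4.13].

THEOREM 4.1. *Let Assumptions 2.1 and 3.1 hold.*

*(a) If $0<\varepsilon_k\to0$ and $x_k=(t_k,z_k)$ minimizes $J_{\varepsilon_k}$, then a subsequence of $\{x_k\}$ converges in norm to a minimizer of $J$.*

*(b) Let $x^*=(t^*,z^*)$ minimize $J$, and let $x_\varepsilon=(t_\varepsilon,z_\varepsilon)$ minimize $J_\varepsilon$. Suppose that $J_\varepsilon$ is Gâteaux differentiable and that, for some $\gamma>0$,*
$$\langle\nabla J_\varepsilon(x)-\nabla J_\varepsilon(x_\varepsilon),\,x-x_\varepsilon\rangle\ge\gamma\|x-x_\varepsilon\|^2 \tag{4.1}$$
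*whenever $x=x_\varepsilon+\tau(x^*-x_\varepsilon)$ with $0<\tau<1$. Then*
$$\|x^*-x_\varepsilon\|\le(K\varepsilon/\gamma)^{1/2}.$$

*Proof.* The function $J$ is convex in $t$. Since $T\ge0$ and $(\cdot)^+$ is monotone and subadditive,
$$2J(t,z)\ge\psi(t)+\alpha\|z\|^2,\qquad J(t+s,z)\le J(t,z)+\tfrac12\psi(s). \tag{4.2}$$
By (3.2) and Tonelli's theorem,
$$M_\varepsilon(t,z):=\int J(t+\varepsilon s,z)\,\delta(s)\,ds=J_\varepsilon(t,z)+\tfrac12\varepsilon m. \tag{4.3}$$
Hence every minimizer $x_\varepsilon=(t_\varepsilon,z_\varepsilon)$ of $J_\varepsilon$ satisfies, for all $x$,
$$J(t_\varepsilon+\varepsilon m,z_\varepsilon)\ \le\ M_\varepsilon(x_\varepsilon)\ \le\ M_\varepsilon(x)\ \le\ J(x)+\tfrac12K\varepsilon . \tag{4.4}$$
The three inequalities are Jensen's inequality, minimality, and the second bound in (4.2).

(a) By (4.4), $(t_k+\varepsilon_km,z_k)$ is a minimizing sequence for $J$. It is bounded by (4.2), so along a subsequence $t_k\to t^*$ and $z_k\rightharpoonup z^*$. Along this minimizing subsequence, each of the three terms in (3.1) has lower limit at least its value at $(t^*,z^*)$. For the middle term, this follows from Assumption 2.1 and Fatou's lemma. The sum of the terms tends to $\inf J$. Therefore $(t^*,z^*)$ minimizes $J$, and each term converges to its value there. In particular $\|z_k\|\to\|z^*\|$, so $z_k\to z^*$ in norm.

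(b) Put $h=x^*-x_\varepsilon$. Since $\nabla J_\varepsilon(x_\varepsilon)=0$, condition (4.1) says that $\tau\mapsto M_\varepsilon(x_\varepsilon+\tau h)-\frac\gamma2\tau^2\|h\|^2$ has nonnegative derivative on $(0,1)$. Comparing its values at $0$ and $1$, and using (4.4) with $J\ge J(x^*)$, we obtain
$$\frac\gamma2\|h\|^2\le M_\varepsilon(x^*)-M_\varepsilon(x_\varepsilon)\le M_\varepsilon(x^*)-J(x^*)\le\tfrac12K\varepsilon. \tag{4.5}$$
This completes the proof. □

REMARK 4.2. The minimizers in Theorem 4.1 exist. The argument in (a) applies to any minimizing sequence of $J$. It also applies to $J_\varepsilon$ for fixed $\varepsilon$. Coercivity follows from the first inequality in (4.4), which holds at every point, and Fatou's lemma applies because $(\cdot)^+_\varepsilon$ is nonnegative, continuous and nondecreasing.

REMARK 4.3. The direct method in (a) and the restriction to a segment in (b) are classical, and both occur in [8]. The following ingredients of the proof in [8] are no longer needed:

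1. the two-sided uniform estimate from [2];
2. the threshold bound [8, L. 4.11], with its first-order condition and its case analysis on the support of $\delta$;
3. the monotonicity of that bound in $\varepsilon$;
4. the differentiability theorem [8, Th. 4.7] in the proof of consistency;
5. the compact Sobolev embedding.

### 4.2. Sharper Estimates.

The inequalities (4.5) use the smoothing error only at $x^*$. That error can be of order $\varepsilon^2$, whereas the uniform estimate is of order $\varepsilon$.

COROLLARY 4.4. *In the setting of Theorem 4.1(b), suppose that $m_2=\int s^2\delta(s)\,ds<\infty$ and*
$$\Pr\big[\,|T(z^*)-t^*|\le r\,\big]\le Lr\qquad\text{for all }r>0. \tag{4.6}$$
*Then $\|x^*-x_\varepsilon\|\le\big(aLm_2/(2\gamma)\big)^{1/2}\,\varepsilon$.*

*Proof.* The convex function $f(t)=2J(t,z^*)$ has right derivative $f'_+(t)=1-a\Pr[T(z^*)>t]$. By (4.6), $T(z^*)$ has no atom at $t^*$. Thus $f$ is differentiable at its minimizer $t^*$, and $f'(t^*)=0$. Again by (4.6), $|f'_+(t^*+s)|\le aL|s|$, so $f(t^*+s)-f(t^*)\le aLs^2/2$. Averaging gives $M_\varepsilon(x^*)-J(x^*)\le aLm_2\varepsilon^2/4$. Insert this in (4.5). □

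Condition (4.6) holds for some $L$ whenever $T(z^*)$ has a bounded density. For convex losses, such as those arising from linear state equations, the control error can be bounded without (4.1).

COROLLARY 4.5. *Let Assumptions 2.1 and 3.1 hold, and let $T$ be convex with respect to the almost everywhere order. Then any minimizers $x^*$ of $J$ and $x_\varepsilon$ of $J_\varepsilon$ satisfy*
$$\|z^*-z_\varepsilon\|\le(K\varepsilon/\alpha)^{1/2}.$$
*If also $m_2<\infty$ and (4.6) holds, then $\|z^*-z_\varepsilon\|\le\big(aLm_2/(2\alpha)\big)^{1/2}\varepsilon$.*

*Proof.* The function $M_\varepsilon(t,z)-\frac\alpha2\|z\|^2$ is convex. Hence, for $0<\tau<1$,
$$0\le\frac{M_\varepsilon(x_\varepsilon+\tau(x^*-x_\varepsilon))-M_\varepsilon(x_\varepsilon)}{\tau}\le M_\varepsilon(x^*)-M_\varepsilon(x_\varepsilon)-\frac\alpha2(1-\tau)\|z^*-z_\varepsilon\|^2 .$$
Letting $\tau\downarrow0$ gives (4.5) with $\frac\alpha2\|z^*-z_\varepsilon\|^2$ on the left. Neither of our two bounds on $M_\varepsilon(x^*)-J(x^*)$ used (4.1), so both claims follow. □

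## 5. Dual Approach.

### 5.1. Setting and Regularization.

Let $Y$ be a reflexive Banach space, and let $c:Y\to L^1$ and $d:Y\to\mathbb R$. Set $\mathcal A=\{\vartheta\in L^\infty(\Xi):0\le\vartheta\le a,\ \mathbb E[\vartheta]=1\}$. For $\varepsilon\ge0$, define
$$R_\varepsilon(X)=\sup_{\vartheta\in\mathcal A}\mathbb E\Big[\vartheta X-\frac\varepsilon2\vartheta^2\Big],\qquad D_\varepsilon(z)=R_\varepsilon(c(z))+d(z).$$
Let $S_\varepsilon(z)$ be the set of maximizers for $X=c(z)$.

The link with averaging is the scalar inequality
$$\theta y-\frac\varepsilon2\theta^2=\int_0^\theta(y-\varepsilon s)\,ds\le\int_0^a(y-\varepsilon s)^+\,ds=:\phi(y),\qquad 0\le\theta\le a. \tag{5.1}$$
For $\varepsilon>0$, we have $\phi=a(\cdot)^+_\varepsilon$ with $\delta$ uniform on $[0,a]$. For every $\varepsilon\ge0$, $\phi$ is convex and $a$-Lipschitz. Its one-sided derivatives $\phi'_-(y)$ and $\phi'_+(y)$ are the lengths of $\{s\in[0,a]:\varepsilon s<y\}$ and $\{s\in[0,a]:\varepsilon s\le y\}$, respectively. Thus equality holds in (5.1) exactly when $\phi'_-(y)\le\theta\le\phi'_+(y)$.

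### 5.2. Optimality Conditions and Sensitivity.

We first characterize the maximizers, as in [8, Props. 5.4 and 5.5], but without a constraint qualification.

PROPOSITION 5.1. *Let $\varepsilon\ge0$ and $X\in L^1$. Then*
$$R_\varepsilon(X)=\min_{t\in\mathbb R}\big\{t+\mathbb E[\phi(X-t)]\big\}. \tag{5.2}$$
*Let $\mu$ attain this minimum, and put $\vartheta_\pm=\phi'_\pm(X-\mu)$. The maximizers defining $R_\varepsilon(X)$ form the nonempty set*
$$\{\vartheta:\ \vartheta_-\le\vartheta\le\vartheta_+,\ \mathbb E[\vartheta]=1\}.$$
*For $\varepsilon>0$, its only element is $\min\{a,(X-\mu)^+/\varepsilon\}$.*

*Proof.* The function of $t$ in (5.2) is finite and convex. It is coercive by (5.1) with $\theta=0$ and $\theta=a>1$, so it has a minimizer $\mu$. Its one-sided derivatives at $\mu$ give $\mathbb E[\vartheta_-]\le1\le\mathbb E[\vartheta_+]$. Hence some convex combination of $\vartheta_-$ and $\vartheta_+$ lies in $\mathcal A$. For every $\vartheta\in\mathcal A$, (5.1) gives
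$$\mathbb E\Big[\vartheta X-\frac\varepsilon2\vartheta^2\Big]=\mu+\mathbb E\Big[\vartheta(X-\mu)-\frac\varepsilon2\vartheta^2\Big]\le\mu+\mathbb E[\phi(X-\mu)],$$
with equality exactly when $\vartheta_-\le\vartheta\le\vartheta_+$ almost everywhere. Finally, $\phi'_\pm(y)=\min\{a,(y)^+/\varepsilon\}$ when $\varepsilon>0$. □

The next result, of Danskin type [4], contains [8, Th. 5.1]. It omits the two continuity hypotheses made there.

THEOREM 5.2. *Let $\varepsilon\ge0$ and $z,\eta\in Y$. Suppose that the one-sided directional derivatives $d'(z;\eta)$ and $c'(z;\eta)$ exist, the latter as a limit in $L^1$. Then*
$$D_\varepsilon'(z;\eta)=\sup_{\vartheta\in S_\varepsilon(z)}\mathbb E[\vartheta\,c'(z;\eta)]+d'(z;\eta).$$
*If $\varepsilon>0$, then $S_\varepsilon(z)$ is a singleton, so $D_\varepsilon$ is Gâteaux differentiable at $z$ whenever $c$ and $d$ are.*

*Proof.* Put $X=c(z)$, and take $\mu$ and $\vartheta_\pm$ from Proposition 5.1. Since $R_\varepsilon$ is $a$-Lipschitz on $L^1$, it suffices to show, for $H\in L^1$, that
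$$q_\tau(H):=\frac{R_\varepsilon(X+\tau H)-R_\varepsilon(X)}\tau\ \longrightarrow\ \sup_{\vartheta\in S_\varepsilon(z)}\mathbb E[\vartheta H]\qquad(\tau\downarrow0).$$
Both $q_\tau$ and the supremum are $a$-Lipschitz in $H$, so we may assume that $H$ takes finitely many values. Because $S_\varepsilon(z)\subset\mathcal A$, the quotient $q_\tau(H)$ is at least the supremum.

For the reverse inequality we use the classical Neyman–Pearson construction. Start from $\vartheta_-$, and raise it linearly to $\vartheta_+$ on one level set of $H$ at a time, in decreasing order of level. Stop when the mean equals one. This gives $\vartheta\in S_\varepsilon(z)$ and a level $\nu$ such that $\vartheta=\vartheta_+$ on $\{H>\nu\}$ and $\vartheta=\vartheta_-$ on $\{H<\nu\}$. Apply (5.2) to $X+\tau H$ with $t=\mu+\tau\nu$. By dominated convergence,
$$q_\tau(H)\le\nu+\mathbb E\Big[\frac{\phi(X-\mu+\tau(H-\nu))-\phi(X-\mu)}\tau\Big]\longrightarrow\nu+\mathbb E[\vartheta(H-\nu)]=\mathbb E[\vartheta H].$$
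The singleton assertion is part of Proposition 5.1. □

### 5.3. Consistency.

The standard uniform comparison suffices for [8, Th. 5.12 and Cor. 5.14].

PROPOSITION 5.3. *Suppose that $c$ maps weakly convergent sequences $z_k\rightharpoonup z$ to weakly convergent sequences $c(z_k)\rightharpoonup c(z)$, and that $d$ is weakly sequentially lower semicontinuous. If $\varepsilon_k\downarrow0$, then $D_{\varepsilon_k}$ converges to $D_0$ in the sense of Mosco. If also $c\ge0$ and $d\ge\kappa\|\cdot\|^2$ for some $\kappa>0$, then any sequence of minimizers $z_k$ of $D_{\varepsilon_k}$ has a subsequence converging weakly to a minimizer of $D_0$.*

*Proof.* Since $\mathbb E[\vartheta^2]\le a$ on $\mathcal A$, we have $D_0-a\varepsilon/2\le D_\varepsilon\le D_0$. The function $D_0$ is weakly sequentially lower semicontinuous, being a supremum of such functions. Thus $y_k\rightharpoonup y$ implies $\liminf_kD_{\varepsilon_k}(y_k)\ge D_0(y)$, and $D_{\varepsilon_k}(y)\to D_0(y)$ for every $y$. This proves Mosco convergence. Under the additional hypotheses,
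$$\kappa\|z_k\|^2\le D_0(z_k)\le\inf D_0+a\varepsilon_k/2 .$$
Reflexivity and lower semicontinuity give the last claim. □

## 6. Examples.

The proof of [8, Th. 4.13] gives $\|x^*-x_\varepsilon\|^2\le2ac_0\varepsilon/\alpha$, where $c_0$ satisfies $|(y)^+_\varepsilon-(y)^+|\le c_0\varepsilon$ for all $y$. Taking $y=0$ and $y\to\infty$ shows that $\int(-s)^+\delta(s)\,ds\le c_0$ and $|m|\le c_0$. Hence
$$K\le(1+a)c_0<2ac_0,$$
so the constant in Theorem 4.1(b) is always smaller. The three smoothings used in [8] give the following values.

| $\delta(s)$ | $m$ | $K$ | $2ac_0$ |
|---|---|---|---|
| $e^{-s}/(1+e^{-s})^2$ | $0$ | $a\log2$ | $2a\log2$ |
| $6s(1-s)$ on $[0,1]$ | $1/2$ | $1/2$ | $a$ |
| $6(\frac14-s^2)$ on $[-\frac12,\frac12]$ | $0$ | $3a/32$ | $3a/16$ |

For any density supported in $[0,\infty)$, such as the second, $K=m$ does not depend on $\beta$.

The order in Corollary 4.4 is attained. Take the second density, and let $T(z)$ be a fixed random variable, uniform on $[0,1]$. For $0\le t\le1$,
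$$J(t,z)=J(\beta,0)+\frac a4(t-\beta)^2+\frac\alpha2\|z\|^2 .$$
Thus $x^*=(\beta,0)$, and (4.3) gives $x_\varepsilon=(\beta-\varepsilon/2,0)$ for $\varepsilon<\min\{\beta,1-\beta\}$. The hypotheses hold with $\gamma=a/2$ and $L=2$, and the error equals $\varepsilon/2$.

## 7. Conclusions.

Up to a constant, smoothing the plus function amounts to averaging the CVaR objective over its threshold. This gives the chain (4.4), and both the consistency theorem and the error bound of Kouri and Surowiec follow from it under their hypotheses or weaker ones. As in their work, the error bound for the pair $(t,z)$ requires the convexity condition (4.1), and it gives a rate when $\gamma$ is independent of $\varepsilon$. For convex losses, the bound on the control needs no such condition. In both cases, the order improves to $\varepsilon$ under (4.6) and a second moment assumption on $\delta$.
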